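# The exact threshold for estimating the number of spiked eigenvalues under heteroscedastic noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider Gaussian data whose covariance matrix is the sum of a rank-$K$ matrix and an unknown diagonal matrix $D$, and determine when $K$ can be estimated. The minimax threshold for the smallest spike is $\|D\|_F/\sqrt n$, with constant exactly one. This holds at any aspect ratio, provided that $n$ and the effective rank of $D$ are more than logarithmic. The spikes may be arbitrarily large and the eigenvectors may be localized. The only requirement on the eigenvectors is that their leverage stays below $K/(2K-1)$, and this constant is also exact. Our estimator finds candidate directions by ridge whitening and certifies them on held-out data. We then obtain the phase diagram for the model of Ke, Ma and Lin, in which the residual variances are independent Gamma variables with mean $\sigma^2$ and shape $\theta$, and $p/n\to\gamma$. They conjectured that spikes much larger than $\log n$ suffice for their method. We show that the optimal threshold is the constant $\sigma^2\sqrt{\gamma(\theta-1)(\theta-2)}/\theta$ when $\theta>2$, and is zero when $\theta\le2$.

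## 1 Introduction

In the spiked covariance model (Johnstone, 2001), the number of spikes represents the number of latent factors behind a data set, and most analyses begin by estimating it. In applications the residual variances are unknown and differ across variables. We therefore let $X_1,\dots,X_n$ be independent $N(0,\Sigma)$ vectors in $\mathbb R^p$, where

$$\Sigma=L+D,\qquad L=\sum_{k=1}^K\mu_k\xi_k\xi_k^\top,\qquad D=\mathrm{diag}(\sigma_1^2,\dots,\sigma_p^2)\succ0. \tag{1}$$

Here $\mu_1\ge\dots\ge\mu_K>0$ and the $\xi_k$ are orthonormal. Ke, Ma and Lin (2020) supplement (1) with the model

$$\sigma_j^2\overset{iid}{\sim}\mathrm{Gamma}(\theta,\theta/\sigma^2), \tag{2}$$

with shape $\theta$ and rate $\theta/\sigma^2$. When $D=\sigma^2I$, the threshold for estimating $K$ is $\mu_K=\sigma^2\sqrt{p/n}$ (Baik et al., 2005; Onatski et al., 2013). We ask what replaces it when $D$ is general and unknown, and what has to be assumed about the eigenvectors.

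Three lines of work bear on this question. The first thresholds the sample eigenvalues. Dobriban and Owen (2019) calibrate the threshold from the sample variances, under a delocalization condition. Bulk eigenvalue matching analysis (BEMA; Ke et al., 2020) avoids that condition by fitting (2) to the bulk of the spectrum. Under (2), however, the largest noise eigenvalue has order $\log p$. The theory of BEMA is accordingly stated for equal variances and for a truncated version of (2). For (2) itself, consistency is conjectured when $\mu_K\gg\log n$.

The second line corrects for the heteroscedasticity. One can equalize the variances (Fan et al., 2022; Landa et al., 2026), but this weakens a spike that loads on the noisy variables. One can also impute the diagonal (Zhang et al., 2022; Zhou and Chen, 2023). The guarantees there concern subspace estimation, assume incoherence, and hold up to constant or logarithmic factors. Non-symmetric methods have outliers governed by the operator norm of the variance profile. They include non-backtracking matrices, analyzed for delocalized signals (Stephan and Massoulié, 2022), and asymmetrization by a second sample or by splitting (Bao et al., 2025, 2026). For Model (1), that operator norm is the quantity $\tau(D)$ below.

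The third line optimizes the weights given to noisy coordinates. Hong et al. (2018) found that inverse-variance weights are suboptimal. Zhang and Mondelli (2024) obtained the information-theoretic threshold for weak recovery of one spike with an isotropic Gaussian prior. They assume known noise covariances with spectra bounded away from zero and infinity. The constant in (4) below agrees with their formula.

We give exact answers for arbitrary eigenvectors and unknown $D$. Define

$$\tau(D)=\frac{\|D\|_F}{\sqrt n},\qquad r(D)=\frac{\|D\|_F^2}{\|D\|^2},\qquad h(L)=\max_{j}\sum_{k=1}^K\xi_k(j)^2 .$$

We call $h(L)$ the leverage. Suppose that $K$ is bounded and that both $n$ and $r(D)$ are much larger than $\log(np)$. We show that $K$ can be estimated consistently if, for some fixed $\varepsilon>0$,

$$\mu_K\ge(1+\varepsilon)\,\tau(D)\qquad\text{and}\qquad h(L)\le\frac{K}{2K-1}-\varepsilon . \tag{3}$$

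Neither constant can be improved. The lower bound on the spikes holds for every such $D$, even if $D$ is known. The leverage constant exceeds $1/2$, the familiar sufficient bound for recovering $L$ and $D$ from $\Sigma$ (Saunderson et al., 2012).

The least favorable eigenvectors in (3) depend on $D$. Under (2), $D$ is drawn independently of $L$, and the threshold is smaller. When $p/n\to\gamma$, we show that it equals

$$\mu_*=\sqrt{\frac{\gamma}{\mathbb E\,\sigma_j^{-4}}}=\begin{cases}\sigma^2\sqrt{\gamma(\theta-1)(\theta-2)}\,/\,\theta,&\theta>2,\\ 0,&\theta\le2.\end{cases} \tag{4}$$

This holds uniformly over eigenvectors that satisfy the same leverage bound. Since $\mu_*<\sigma^2\sqrt\gamma$, Gamma heteroscedasticity makes $K$ easier to estimate, even though it sends the top noise eigenvalue to infinity.

Section 2 treats the case of known $D$, and Section 3 describes the general estimator. Section 4 states the theorems, and Section 5 discusses their scope. The Appendix contains the proofs.

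## 2 Ridge whitening for a known residual covariance matrix

Throughout, we fix an upper bound $\bar K$ on $K$ and a margin $\varepsilon\in(0,1/2]$. For an error level $\beta\in(0,1/3)$, put

$$\ell=\log(np/\beta),\qquad \eta=\sqrt{\ell/n}.$$

Let $S=n^{-1}\sum_iX_iX_i^\top$, and let $\lambda_k(\cdot)$ denote the $k$th largest eigenvalue.

We standardize by $D+tI$ for some $t>0$. Since $\Sigma-(D+tI)=L-tI$, the matrix $(D+tI)^{-1}\Sigma$ has exactly $K$ eigenvalues above $1$ whenever $t<\mu_K$. This is true for all eigenvectors.

The bulk of this matrix consists of the numbers $d_j=\sigma_j^2/(\sigma_j^2+t)$. The outlier criterion of Bai and Yao (2012) suggests that a population eigenvalue at $1$ is visible in the sample when

$$\frac1n\sum_j\frac{d_j^2}{(1-d_j)^2}=\frac{\tau(D)^2}{t^2}<1,$$

and that its sample location is then $1+\mathrm{tr}D/(nt)$. Any $t$ between $\tau(D)$ and $\mu_K$ should therefore reveal $K$.

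> **Algorithm 1** (known $D$).
>
> *Input:* $S$, $D$, and a lower bound $\mu$ on the spikes.
>
> Set $t=(1-\varepsilon/4)\mu$. Output the number of eigenvalues of $(D+tI)^{-1}S$ that exceed
> $$1+\frac{\mathrm{tr}D}{nt}+\frac{\varepsilon^2\mu}{50(\mu+\|D\|)}.$$

**Remark** *(Connection to the standard model).* For $D=\sigma^2I$ and $t=\tau(D)$, the first two terms correspond to thresholding $S$ at the Marchenko–Pastur edge $\sigma^2(1+\sqrt{p/n})^2$.

## 3 The estimator for an unknown residual covariance matrix

### 3.1 Searching and certifying

We cannot replace $D$ by the diagonal of $S$, because the diagonal of $L$ may be far larger than $\mu_K$. In fact, under (3), $D$ need not even be identifiable. We instead build a list of guesses, one of which is accurate, and use a test that is valid for all of them.

The list comes from instrumental variables. For disjoint sets $I,J\subset\{1,\dots,p\}$ and $j\notin I\cup J$, let

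$$\hat\sigma_j^2(I,J)=\inf_{u\in e_j+\mathbb R^I}\ \sup_{v\in e_j+\mathbb R^J}\ \bigl\{u^\top Sv+\eta\,(u^\top Su-v^\top Sv)\bigr\}. \tag{5}$$

Here $\mathbb R^I$ is the space of vectors supported on $I$. The value in (5) is found by solving a linear system of size $|I|+|J|$. Lemma 2 shows that one pair of sets, each of size at most $K$, gives relative error $O(\eta)$ for all the other coordinates. The variances on $I\cup J$ are guessed from a grid.

The test uses the fact that an off-diagonal block of $\Sigma$ has rank at most $K$. For $k$-dimensional subspaces $U,V\subset\mathbb R^p$ with disjoint supports, define

$$\hat\rho^2(U,V)=\min_{u\in U\setminus0}\ \max_{v\in V\setminus0}\ \frac{(u^\top Sv)^2}{(u^\top Su)(v^\top Sv)} . \tag{6}$$

This is the smallest squared sample canonical correlation. If it is significant on fresh data, we may conclude that $K\ge k$, however $U$ and $V$ were found.

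### 3.2 The algorithm

Divide the sample into four batches, with sample covariance matrices $S^{(1)},\dots,S^{(4)}$. Batches 1, 3 and 4 have size $n_0=\lfloor\varepsilon n/12\rfloor$, and batch 2 contains the rest. If $n_0\le2\bar K$, set $\hat K=0$. Write $\Pi_A$ for the coordinate projection onto a set $A$.

> **Algorithm 2** (unknown $D$).
>
> *Step 1.* Let $\mathcal G=\{i\,\lambda_k(S^{(1)})/(np)^3: 1\le k\le\bar K\wedge p,\ i=0,1,\dots,(np)^5\}$. For all disjoint $I,J$ of size at most $\bar K$, form the diagonal matrices $\hat D$ whose entries on $I\cup J$ lie in $\mathcal G$ and whose other entries are given by (5) with $S^{(1)}$. List all pairs $(\hat D,t)$ with $t\in\mathcal G$ and $\hat D+tI\succ0$.
>
> *Step 2.* For each listed pair and each $k\le\bar K\wedge p$, let $W$ be the span of the $k$ leading eigenvectors of $(\hat D+tI)^{-1}S^{(2)}$.
>
> *Step 3.* Draw $n$ independent, uniformly random subsets $A$ of $\{1,\dots,p\}$. For each $A$ and each $(\hat D,W)$, form
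> $$U=\Pi_A(S^{(3)}-\hat D)W,\qquad V=\Pi_{A^c}(S^{(3)}-\hat D)W .$$
> Keep the pairs with $\dim U=\dim V=k$, and let $N$ be their total number.
>
> *Step 4.* A pair passes if (6), computed from $S^{(4)}$, exceeds the upper $(\beta/N)$-quantile of $\mathrm{Beta}(k/2,(n_0-k)/2)$. Output the largest dimension $\hat K$ of a passing pair, or $0$ if none passes.

The running time is polynomial in $(n,p)$ for fixed $\bar K$.

**Remark** *(Connection to classical factor analysis).* Identification through two disjoint sets of variables goes back at least to Anderson and Rubin (1956). Formula (5) is a regularized form of the estimator of Ihara and Kano (1986). We analyze it by the maximal-volume principle (Goreinov and Tyrtyshnikov, 2001). Holding out both samples and variables is also the idea behind bi-cross-validation (Owen and Wang, 2016).

## 4 Theoretical properties

### 4.1 Upper bounds

Let $C_0=C_0(\bar K,\varepsilon)$ be a sufficiently large constant. We say that $\mu$ is *admissible* if

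$$n\ge C_0\ell\qquad\text{and}\qquad \mu\ge(1+\varepsilon)\,\tau(D)+C_0\|D\|\,\eta . \tag{7}$$

Since $\|D\|\eta=\tau(D)\sqrt{\ell/r(D)}$, the last term is negligible when $r(D)\gg\ell$.

**Theorem 1** (Known $D$). *Suppose that (1) holds with $0\le K\le\bar K$, that $\mu$ is admissible, and that all spikes are at least $\mu$. Then Algorithm 1 outputs $K$ with probability at least $1-\beta$.*

By a rotation, Theorem 1 also covers a known residual covariance matrix that is not diagonal.

**Theorem 2** (Unknown $D$). *Under (1), the output of Algorithm 2 has the following properties.*

*(a) For all $n$, $p$, $L$ and $D$, we have $\mathbb P(\hat K>K)\le\beta$.*

*(b) If $1\le K\le\bar K$, $\mu_K$ is admissible, and $h(L)\le K/(2K-1)-\varepsilon$, then $\mathbb P(\hat K<K)\le\beta$.*

There is no condition on $\mu_1$ or on the smallest residual variance. Part (a) says that $\hat K$ is always a lower confidence bound for $K$. Taking $\beta=1/n$, and running the algorithm with a smaller margin, gives consistency under (3).

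### 4.2 Lower bounds

**Theorem 3** (Both constants are exact). *Fix $K\ge1$.*

*(a) Fix $\rho\in(0,1)$ and $h>0$. Let $n\to\infty$, and let $D=D_n$ be any known sequence with $r(D)\to\infty$. Consider all $L$ of rank $K-1$ or $K$ that have $h(L)\le h$ and all spikes equal to $\rho\,\tau(D)$. Then*
$$\liminf_{n\to\infty}\ \inf_{\hat K}\ \sup_L\ \mathbb P(\hat K\ne\operatorname{rank}L)>0 .$$

*(b) Let $\mu>0$ and $p\ge2K-1$. Let $\Delta$ be diagonal, with $K$ entries equal to $\mu$, then $K-1$ entries equal to $-\mu K/(K-1)$, and then zeros. There are matrices $L_s$ and $L_s'$, $s\ge2$, of ranks $K$ and $K-1$, with all spikes at least $\mu$ and leverage at most $K/(2K-1)$, that have the following property. For every $n$ and every $D\succ0$ with $D+\Delta\succ0$,*
$$\lim_{s\to\infty}d_{TV}\bigl(N(0,L_s+D)^{\otimes n},\,N(0,L_s'+D+\Delta)^{\otimes n}\bigr)=0 .$$

For example, take $D=I$, $\mu=1/4$ and $n\gg p$ in (b). Both models satisfy (7) by an arbitrarily large factor, yet they cannot be told apart.

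### 4.3 The Gamma model

Let $\mathcal L(\mu,h)$ be the set of deterministic matrices $L$ with rank at most $\bar K$, all spikes at least $\mu$, and $h(L)\le h$. Under (1)–(2), define

$$\mathcal R_n(\mu,h)=\inf_{\hat K}\ \sup_{L\in\mathcal L(\mu,h)}\mathbb P(\hat K\ne\operatorname{rank}L),$$

where the probability includes the draw of $D$.

**Theorem 4** (Phase diagram). *Fix $\sigma^2,\theta,\mu,h>0$, let $p/n\to\gamma\in(0,\infty)$, and let $\mu_*$ be as in (4).*

*(a) If $\mu>\mu_*$ and $h<\bar K/(2\bar K-1)$, then $\mathcal R_n(\mu,h)\to0$.*

*(b) If $\mu<\mu_*$ or $h\ge\bar K/(2\bar K-1)$, then $\liminf\mathcal R_n(\mu,h)>0$.*

The Gamma law is not truncated. The estimator in (a) uses only $\bar K$ and a small enough margin $\varepsilon$, while (b) holds even if $(\sigma^2,\theta)$ is known.

Ke et al. (2020) report $\hat\theta=0.288$ for lung cancer data and $\hat\theta=4.256$ for the 1000 Genomes data. These values lie on opposite sides of the transition at $\theta=2$. They give $\mu_*=0$ and $\mu_*\approx0.64\,\sigma^2\sqrt\gamma$, respectively. If $L$ may depend on the realized $D$, Theorems 2 and 3 give the larger threshold $\sigma^2\sqrt{\gamma(1+1/\theta)}$, which is still a constant.

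## 5 Discussion

The size of the largest noise eigenvalue does not determine how hard it is to estimate $K$. The relevant quantity is the mean of $\sigma_j^4$ when the eigenvectors may depend on $D$. In the Gamma model, where they do not, it is the mean of $\sigma_j^{-4}$. In both cases, localization of the eigenvectors leaves the threshold unchanged until the leverage reaches $K/(2K-1)$.

The results have several limits. They concern Gaussian data and bounded $K$, and they leave open the critical case $\mu=\mu_*$. Algorithm 1 is a single eigenvalue computation, but Algorithm 2 enumerates a very large list and serves to establish what is attainable. The estimator in Theorem 4 runs in quasi-polynomial time. The constant $C_0$ in Theorem 2 comes in part from a compactness argument, although the algorithm does not use its value. Finally, we make no claim about the consistency of BEMA itself.

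## Appendix: Proofs

### A.1 Conventions and a preliminary bound

Constants $C,c>0$ depend only on $(\bar K,\varepsilon)$, and $C_0$ is chosen after them. A bound holds *with high probability* (whp) if, for every fixed $q$, its constants can be chosen so that it fails with probability at most $e^{-q\ell}$. Since $e^\ell=np/\beta$, we may intersect $(np)^C$ such events and keep the failure probability below $\beta$.

Write $\Xi=[\xi_1,\dots,\xi_K]$ and $\Lambda=\Xi\,\mathrm{diag}(\mu_k^{1/2})$, so that $L=\Lambda\Lambda^\top$. In the lemmas, $S$ comes from a batch of size $m$ with $\varepsilon n/24\le m\le n$, and $n\ge C_0\ell$. Its data matrix is $GB$, where $G$ is an $m\times(K+p)$ standard Gaussian matrix and $Bw=(\Lambda^\top w,D^{1/2}w)$. Thus $B^\top B=\Sigma$. The share of signal in a direction $w\neq0$ is

$$R(w)=w^\top Lw\,/\,w^\top\Sigma w .$$

**Lemma 1.** *Fix a matrix $H$ and a subspace of dimension at most $2\bar K+1$. Whp, for all $v$ in the subspace,*
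$$|H(G^\top G/m-I)v|\le C\bigl(\eta\|H\|+\|H\|_F/\sqrt n\bigr)|v| . \tag{A1}$$
*Consequently, on any fixed subspace of $\mathbb R^p$ of such dimension, whp*
$$|u^\top(S-\Sigma)v|\le C\eta\,(u^\top\Sigma u)^{1/2}(v^\top\Sigma v)^{1/2}. \tag{A2}$$

*Proof.* For a unit vector $v$, we can write $G^\top Gv=|Gv|^2v+|Gv|(I-vv^\top)\zeta$, where $\zeta$ is standard Gaussian and independent of $Gv$. Whp $|Gv|^2/m=1+O(\eta)$. By Gaussian concentration, whp $|H(I-vv^\top)\zeta|\le\|H\|_F+C\sqrt\ell\,\|H\|$. Applying this to an orthonormal basis gives (A1). For (A2), let $H$ be the projection onto the image of the subspace under $B$. ∎

Both algorithms are invariant under a common rescaling. We normalize $\mu=1$ in Theorem 1 and $\mu_K=1$ in Theorem 2. Put $g=1/(1+\|D\|)$. Then (7) gives

$$\tau(D)\le(1+\varepsilon)^{-1},\qquad \eta/g\le C_0^{-1/2}+C_0^{-1}. \tag{A3}$$

In particular, $\eta/g$ can be made smaller than any prescribed constant.

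### A.2 Proof of Theorem 1

Theorem 1 is the case $m=n$, $T=tI$ of the following proposition.

**Proposition 1.** *Assume (A3), and let all spikes be at least $1$. Let $m\ge(1-\varepsilon/4)n$, and let $T$ be a fixed diagonal matrix with entries $T_j\in[1-\varepsilon/3,\,1-\varepsilon/5]$. Put*
$$\kappa=\frac1m\sum_j\frac{\sigma_j^2}{T_j},\qquad z_*=1+\kappa+\frac{\varepsilon^2g}{50}.$$
*Whp, exactly $K$ eigenvalues of $(D+T)^{-1}S$ exceed $z_*$, and $R(w)\ge cg$ on the span of their eigenvectors.*

*Proof.* Put $b_j=\sigma_j^2/T_j$ and $d_j=b_j/(1+b_j)$, and order the coordinates so that these decrease. By (A3) and $\varepsilon\le1/2$,

$$\frac1m\sum_jb_j^2\le\frac{1}{(1+\varepsilon)^2(1-\varepsilon/3)^2(1-\varepsilon/4)}\le1-\frac\varepsilon3,\qquad \max_jb_j\le\frac2g\le\frac2\eta. \tag{A4}$$

*Step 1: a uniform upper bound.* Let $\zeta_0,\zeta,\zeta'$ be independent standard Gaussians of dimensions $1$, $m$ and $K+p$. For $|u|=1$, consider the processes

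$$u^\top Gv+|v|\zeta_0\qquad\text{and}\qquad|v|\,\zeta^\top u+\zeta'^\top v .$$

They have equal variances. The covariance of the first exceeds that of the second by $(1-u^\top\tilde u)(|v||\tilde v|-v^\top\tilde v)\ge0$. We apply Slepian's inequality as in Gordon (1985), and use $\mathbb P(\zeta_0\ge0)=1/2$. For every continuous function $\psi$ on the unit sphere, this gives

$$\mathbb P\{\exists w:|GBw|>\psi(w)\}\le2\,\mathbb P\{\exists w:|\zeta||Bw|+\zeta'^\top Bw>\psi(w)\}.$$

Split $\zeta'=(\zeta_1',\zeta_2')$ according to the two blocks of $B$. Then

$$\zeta'^\top Bw\le|\zeta_1'||Bw|+|T^{-1/2}D^{1/2}\zeta_2'|\,|T^{1/2}w| .$$

Whp $|\zeta|+|\zeta_1'|\le\sqrt m(1+C\eta)$. By Bernstein's inequality and (A4), whp

$$\frac1m|T^{-1/2}D^{1/2}\zeta_2'|^2\le\kappa+\frac Cm\Bigl(\sqrt{\ell\textstyle\sum_j b_j^2}+\ell\max_jb_j\Bigr)\le\kappa+C\eta .$$

Hence whp, for all $w$,

$$(w^\top Sw)^{1/2}\le(1+C\eta)(w^\top\Sigma w)^{1/2}+(\kappa+C\eta)^{1/2}(w^\top Tw)^{1/2}.$$

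Substitute $w^\top\Sigma w=w^\top Dw/(1-R(w))$ and apply the Cauchy–Schwarz inequality to obtain

$$\frac{w^\top Sw}{w^\top(D+T)w}\le\frac{1+C\eta}{1-R(w)}+\kappa+C\eta . \tag{A5}$$

On $\ker L$, which has codimension $K$, the right side is less than $z_*$. So at most $K$ eigenvalues exceed $z_*$. If the left side is at least $z_*$, then (A5) forces $R(w)\ge cg$. It remains to show, for $K\ge1$, that the $K$th eigenvalue exceeds $z_*$.

*Step 2: reduction to one spike.* For $w$ in the range of $L$,

$$w^\top(\Sigma-D-T)w\ge\frac\varepsilon5|w|^2\ge\frac{\varepsilon g}5\,w^\top(D+T)w .$$

So the first $K$ eigenvalues of $(D+T)^{-1}\Sigma$ are at least $d_0:=1+\varepsilon g/5$. Its $j$th eigenvalue is at least $d_j$, because $\Sigma\succeq D$. By rotational invariance, it suffices to prove that whp

$$\lambda_K\bigl(M_0+d_0ZZ^\top/m\bigr)>z_*,\qquad M_0=\frac1m\sum_{j>K}d_j\zeta_j\zeta_j^\top .$$

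Here $Z\in\mathbb R^{m\times K}$ and the vectors $\zeta_j\in\mathbb R^m$ are new independent standard Gaussians. Inequality (A5) with $L=0$ shows that $\lambda_1(M_0)<z_*$ whp.

Let $M=M_0+d_0\zeta_0\zeta_0^\top/m$, where $\zeta_0\in\mathbb R^m$ is one more such vector. In Step 3 we prove that whp

$$\lambda_1(M)\ge1+\kappa+\varepsilon^2g/30-C\eta . \tag{A6}$$

Apply (A6) with $\zeta_0=Za$ for each $a$ in an $\eta$-net of the unit sphere of $\mathbb R^K$. Since $\|Z\|^2\le Cm$ whp, it follows that $\lambda_1(M_0+d_0Zaa^\top Z^\top/m)>z_*$ for every unit vector $a$. Equivalently,

$$d_0\,Z^\top(z_*I-M_0)^{-1}Z/m\succ I_K .$$

Therefore $M_0+d_0ZZ^\top/m-z_*I$ has $K$ positive eigenvalues, as required.

*Step 3: proof of (A6).* Sums without a stated range run over $j\in\{0,K+1,\dots,p\}$. Put $M_2=m^{-1}\sum d_j^2\zeta_j\zeta_j^\top$. As a function of the Gaussian entries, $\lambda_1(M)$ has squared gradient at most $4\|M_2\|/m$. The function $\|M_2\|^{1/2}$ is $(2/\sqrt m)$-Lipschitz, and its mean is at most $2+(\sum d_j^2/m)^{1/2}\le C$.

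We use the Gaussian inequality $\|f-\mathbb Ef\|_q\le C\sqrt q\,\|\,|\nabla f|\,\|_q$ for $q\ge2$ (Pisier, 1986), with $q$ a multiple of $\ell$. It shows that whp

$$|\lambda_1(M)-\mathbb E\lambda_1(M)|\le C\eta . \tag{A7}$$

Choose $C_1$ so that, with $z=\mathbb E\lambda_1(M)+C_1\eta$, the event

$$\mathcal E=\{\lambda_1(M)\le z-\eta,\ \|M_2\|\le C_1\}$$

has probability at least $1-e^{-10\ell}$. By (A7), it suffices to prove the lower bound in (A6) for $z$.

Let $M^{(j)}=M-d_j\zeta_j\zeta_j^\top/m$, and define

$$\Gamma=(zI-M)^{-1},\quad\Gamma_j=(zI-M^{(j)})^{-1},\quad s=\frac{\mathrm{tr}\,\Gamma}m,\quad s_j=\frac{\mathrm{tr}\,\Gamma_j}m,\quad q_j=\frac{\zeta_j^\top\Gamma_j\zeta_j}m .$$

On $\mathcal E$ we have $0\prec\Gamma_j\preceq\Gamma\preceq I/\eta$ and $d_jq_j<1$. Put $\phi(y)=y/(1-y)$. The Sherman–Morrison formula gives

$$zs=1+\frac1m\sum\phi(d_jq_j),\qquad \Gamma-\Gamma_j=\frac{d_j(1-d_jq_j)}m\,\Gamma\zeta_j\zeta_j^\top\Gamma . \tag{A8}$$

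The matrix $\Gamma-\Gamma_j$ has rank one. Hence on $\mathcal E$,

$$0\le s-s_j\le\frac1{m\eta}\le C\eta,\qquad\frac1m\sum d_j(s-s_j)\le\frac{\mathrm{tr}(\Gamma^2M_2)}{m^2}\le C\eta s . \tag{A9}$$

The event $\mathcal E_j=\{\lambda_1(M^{(j)})\le z-\eta\}$ contains $\mathcal E$ and is independent of $\zeta_j$. Thus

$$\mathbb E[q_j;\mathcal E_j]=\mathbb E[s_j;\mathcal E_j]\ge\mathbb E[s_j;\mathcal E].$$

By the Cauchy–Schwarz inequality, $\mathbb E[q_j;\mathcal E_j\setminus\mathcal E]\le2\eta^{-1}e^{-5\ell}$. Let a bar denote conditional expectation given $\mathcal E$. We obtain

$$\bar q_j\ge\bar s-\delta_j,\qquad\text{where }\ \delta_j=\bar s-\bar s_j+(np)^{-3}\in[0,C\eta].$$

Since $d_0\bar q_0<1$, we get $0<\bar s\le1/d_0+C\eta\le1-\varepsilon g/10$. Then (A9) also gives $m^{-1}\sum d_j\delta_j\le C\eta$.

The function $\phi$ is convex and increasing on $(-\infty,1)$. For $j>K$,

$$d_j\phi'(d_j\bar s)\le b_j(1+b_j)\le d_j+2b_j^2 .$$

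Drop the term $j=0$ in (A8). Apply Jensen's inequality, and then the tangent-line bound at $d_j\bar s$. With (A4), this yields

$$z\bar s\ge1+\frac1m\sum_{j>K}\bigl[\phi(d_j\bar s)-(d_j+2b_j^2)\delta_j\bigr]\ge1-C\eta+\frac1m\sum_{j>K}\phi(d_j\bar s).$$

Divide by $\bar s$. By convexity, $1/\bar s\ge2-\bar s$ and $d_j/(1-d_j\bar s)\ge b_j-b_j^2(1-\bar s)$. By (A4), $m^{-1}\sum_{j>K}b_j\ge\kappa-C\eta$. Therefore

$$z\ge1+\kappa+\frac\varepsilon3(1-\bar s)-C\eta\ge1+\kappa+\frac{\varepsilon^2g}{30}-C\eta. \qquad∎$$

### A.3 Two lemmas for Algorithm 2

**Lemma 2.** *For every $\Sigma$ in (1) with $K\le\bar K$, there are disjoint sets $I,J$ of size at most $K$ such that, whp, $|\hat\sigma_j^2(I,J)-\sigma_j^2|\le C\eta\sigma_j^2$ for all $j\notin I\cup J$. No condition on the spikes or the leverage is needed.*

*Proof.* Let $a_j$ be the $j$th row of $D^{-1/2}\Lambda$. Let $I$ index a basis of maximal volume for the span of all the $a_j$. Let $J\subset I^c$ index a basis of maximal volume for the span of $\{a_j:j\notin I\}$.

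Fix $j\notin I\cup J$. By Cramer's rule, $a_j=\sum_{i\in I}\alpha_ia_i$ with $|\alpha_i|\le1$. The vector $u_*=e_j-\sum_{i\in I}\alpha_i(\sigma_j/\sigma_i)e_i$ satisfies

$$Lu_*=0,\qquad u_*^\top\Sigma u_*\le(K+1)\sigma_j^2 .$$

Define $v_*$ in the same way from $J$. For every $v\in e_j+\mathbb R^J$ we have $u_*^\top\Sigma v=u_*^\top Dv=\sigma_j^2$.

Put $y=(v^\top\Sigma v)^{1/2}$. By (A2) on $\mathbb R^{I\cup J\cup\{j\}}$, the objective in (5) at $(u_*,v)$ is at most

$$\sigma_j^2+C\eta\sigma_jy+C\eta\sigma_j^2-\eta y^2/2\le\sigma_j^2+C'\eta\sigma_j^2 .$$

Symmetrically, the objective at $(u,v_*)$ is at least $\sigma_j^2-C'\eta\sigma_j^2$ for every $u\in e_j+\mathbb R^I$. A union bound over $j$ completes the proof. ∎

The next lemma uses the base packing theorem (Edmonds, 1965). It states that a finite family spanning a vector space contains two disjoint bases if, for every $d$, each subspace of codimension $d$ omits at least $2d$ members of the family.

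**Lemma 3.** *Let $x_1,\dots,x_p\in\mathbb R^K$ satisfy $\sum_jx_jx_j^\top=I$ and $|x_j|^2\le K/(2K-1)-\varepsilon$. There is $c=c(K,\varepsilon)>0$ such that a uniformly random subset $A$ satisfies, with probability at least $c$,*
$$\sum_{j\in A}x_jx_j^\top\succeq cI\qquad\text{and}\qquad\sum_{j\notin A}x_jx_j^\top\succeq cI . \tag{A10}$$

*Proof.* Suppose that for each $\nu$ a family $(x_j^\nu)$ violates the claim with $c=1/\nu$. Order each family by decreasing norm and pad it with zeros, so that $|x_j^\nu|^2\le K/j$. Along a subsequence, $x_j^\nu\to x_j$ for every $j$. Put $E=I-\sum_jx_jx_j^\top\succeq0$, and choose $j_0$ with $\sum_{j>j_0}|x_j|^2<\varepsilon$.

Let $P$ be the projection onto a subspace of $\ker E$ of dimension $d\ge1$. Then $d=\sum_j|Px_j|^2$. If at most $2d-1$ indices $j\le j_0$ had $Px_j\ne0$, we would get

$$d<(2d-1)\Bigl(\frac K{2K-1}-\varepsilon\Bigr)+\varepsilon\le\frac{(2d-1)K}{2K-1}\le d .$$

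So there are at least $2d$ such indices. By Edmonds' theorem, there are disjoint sets $A_1,A_2\subset\{1,\dots,j_0\}$ whose vectors project to bases of $\ker E$. (They are empty if $\ker E=0$.) Hence, for some $c'>0$,

$$E/2+\sum_{j\in A_i}x_jx_j^\top\succeq3c'I,\qquad i=1,2 .$$

Fix $j_1\ge\max(j_0,K^2/c'^2)$. The random matrix $\sum_{j>j_1,\,j\in A}x_j^\nu x_j^{\nu\top}$ has a mean whose limit dominates $E/2$. Its expected squared Frobenius deviation is at most $K^2/(4j_1)$. With probability at least $1/2$, it is therefore within $c'$ of its mean, and then so is the complementary sum.

Independently, with probability at least $4^{-K}$, we have $A_1\subset A$ and $A_2\subset A^c$. For large $\nu$, both sums in (A10) thus dominate $c'I$ with probability at least $4^{-K}/2$. This is a contradiction. ∎

### A.4 Proof of Theorem 2

**Part (a).** Condition on everything except batch 4, whose data matrix we denote by $X$. Suppose that a pair $(U,V)$ has dimension $k>K$. Then some nonzero $u\in U$ satisfies $Lu=0$. The supports are disjoint, so $u^\top\Sigma v=u^\top Dv=0$ for all $v\in V$.

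Thus $Xu$ is an isotropic Gaussian vector independent of the $k$-dimensional space $XV$. The squared cosine of the angle between them has the $\mathrm{Beta}(k/2,(n_0-k)/2)$ law, and it is at least $\hat\rho^2(U,V)$. The pair therefore passes with probability at most $\beta/N$. A union bound gives (a).

**Part (b).** We exhibit a passing pair of dimension $K$, conditioning at each step on the earlier batches.

*Step 1: the list contains a good guess.* By (A3), $\|D\|\le\sqrt n$. Applying (A2) on the range of $L$ gives $\lambda_K(S^{(1)})\ge1/2$ whp. Also, $\lambda_K(S^{(1)})$ is at most the trace of $S^{(1)}$ on $\{\xi_1,\dots,\xi_{K-1}\}^\perp$, which is at most $2(1+p\sqrt n)$ whp. So $\mathcal G$ contains a grid of mesh at most $1/n$ that starts at $0$ and covers $[0,\sqrt n\,]$.

Take $I,J$ from Lemma 2. For $j\in I\cup J$, round $\sigma_j^2$ down to the grid, so that the squared error is at most $\sigma_j^2/n$. The resulting $\hat D$ satisfies

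$$(\hat D-D)^2\preceq C\eta^2D/g,\qquad\text{and hence}\qquad\|\hat D-D\|\le C\eta/g . \tag{A11}$$

Choose $t\in\mathcal G$ within $1/n$ of $1-\varepsilon/4$.

*Step 2: the leading eigenvectors.* The matrix $T=\hat D-D+tI$ meets the conditions of Proposition 1. So whp the $K$-dimensional space $W$ satisfies $R(w)\ge cg$.

*Step 3: splitting the variables.* Apply Lemma 3 to the rows of $\Xi$. With probability at least $1-(1-c)^n$, one of the $n$ random sets satisfies (A10). Fix such a set $A$. Since $\mu_K=1$, the smallest singular value of $\Pi_A\Lambda$ is at least $c$. Let $P$ be the projection onto the range of $\Pi_A\Lambda$.

For $w\in W$, put $f=\Lambda^\top w$. Then $|Bw|\le Cg^{-1/2}|f|$. For batch 3, write $(G^\top G/m-I)Bw=(v_1,v_2)\in\mathbb R^K\times\mathbb R^p$. We have

$$(S^{(3)}-\hat D)w=\Lambda(f+v_1)+e,\qquad e=D^{1/2}v_2+(D-\hat D)w .$$

Apply (A1) with $H=(I_K,0)$, with $H=(0,PD^{1/2})$, and with $H=(0,D)$. Together with (A3) and (A11), this shows that whp, for all $w\in W$,

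$$|v_1|\le|f|/2,\qquad|Pe|\le C(\eta/g)|f|,\qquad e^\top De\le C|f|^2/g .$$

Put $a=\Pi_A\Lambda(f+v_1)$, so that $|a|\ge c|f|$. The element of $U$ that corresponds to $w$ is $u=a+\Pi_Ae$. It satisfies $|Pu|=|a+Pe|\ge|a|/2$. Therefore

$$u^\top Lu\ge c|a|^2,\qquad u^\top Du\le2\|D\||a|^2+2e^\top De\le C|a|^2/g .$$

It follows that $\dim U=K$ and that $R\ge cg$ on $U$. The same argument applies to $V$. None of these bounds involves $\mu_1$.

*Step 4: the test.* The map $\Lambda^\top$ is a bijection from $V$ to $\mathbb R^K$. Given a nonzero $u\in U$, choose $v\in V$ with $\Lambda^\top v=\Lambda^\top u$. Then $u^\top\Sigma v=|\Lambda^\top u|^2$, while $u^\top\Sigma u$ and $v^\top\Sigma v$ are at most $|\Lambda^\top u|^2/(cg)$. The population correlation is thus at least $cg$.

By (A2) on $U+V$, whp $\hat\rho(U,V)\ge cg-C\eta$. Since $N\le(np)^C$, chi-square tail bounds show that the Beta quantile is at most $C\eta^2$. By (A3), the pair passes. ∎

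### A.5 Proof of Theorem 3

Part (a) uses the second moment method with truncation, in the style of Perry et al. (2016).

**Lemma 4.** *Let $v$ have independent entries $\pm\sqrt{a_j}$ with fair signs, where $n\sum_ja_j^2\le\rho^2$ and $\rho\in(0,1)$ is fixed. Put $P_0=N(0,I)^{\otimes n}$ and $P_1=\mathbb E_vN(0,I+vv^\top)^{\otimes n}$. For large $n$, the two error probabilities of any test between $P_0$ and $P_1$ sum to at least $c(\rho)>0$.*

*Proof.* Under $P_1$ the data matrix is $Y=fv^\top+Z$, with $f$ and $Z$ standard Gaussian. The event $\mathcal F=\{|f|^2\le n/\rho\}$ has probability tending to one. Define

$$Q(Y)=\mathbb E_{f,v}\bigl[1_{\mathcal F}\exp(f^\top Yv-|f|^2|v|^2/2)\bigr].$$

Let primes denote independent copies. Since $\cosh y\le e^{y^2/2}$,

$$\mathbb E_0Q^2=\mathbb E\bigl[1_{\mathcal F}1_{\mathcal F'}e^{(f^\top f')(v^\top v')}\bigr]\le\mathbb E\bigl[1_{\mathcal F'}e^{\rho^2(f^\top f')^2/(2n)}\bigr]\le(1-\rho)^{-1/2}.$$

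The last step integrates over $f$ given $f'$. Hence every event $\mathcal A$ satisfies $P_1(\mathcal A)\le(1-\rho)^{-1/4}P_0(\mathcal A)^{1/2}+o(1)$, which proves the claim. ∎

**Part (a).** Put $\mu=\rho\,\tau(D)$. Reserve $K-1$ disjoint blocks of $\lceil1/h\rceil$ coordinates. Under both hypotheses, place on each block a spike of size $\mu$ whose eigenvector is constant there. Let $\mathcal J$ be the set of remaining coordinates. Their data are independent of the reserved blocks.

Put $\varsigma^2=\sum_{j\in\mathcal J}\sigma_j^4$. Since $r(D)\to\infty$, we have $\varsigma/\|D\|_F\to1$. Under the alternative, add a spike of size $\mu$ with eigenvector $\xi(j)=\pm\sigma_j^2/\varsigma$ on $\mathcal J$, with random signs. Its leverage tends to zero.

After dividing each coordinate by $\sigma_j$, we are in the setting of Lemma 4 with $a_j=\mu\sigma_j^2/\varsigma^2$. Since $n\sum_ja_j^2=n\mu^2/\varsigma^2\to\rho^2<1$, the lemma applies with a slightly larger $\rho$.

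**Part (b).** For $K=1$, take $L_s=\Delta$ and $L_s'=0$. For $K\ge2$, work on the first $2K-1$ coordinates, and rescale so that $\mu=1$. Let the columns of $O\in\mathbb R^{K\times(K-1)}$ be an orthonormal basis of $\mathbf 1_K^\perp$. Put $a=\sqrt{K/(K-1)}$ and

$$e=\begin{pmatrix}\mathbf 1_K/\sqrt K\\0\end{pmatrix},\qquad N_x=\begin{pmatrix}O\\xI_{K-1}\end{pmatrix},\qquad L_s=ee^\top+sN_aN_a^\top,\qquad L_s'=(s-1)N_aN_a^\top .$$

The ranks are $K$ and $K-1$, and all spikes are at least $1$. The projection onto the range of $L_s$ is $ee^\top+N_aN_a^\top/(1+a^2)$. All its diagonal entries equal $K/(2K-1)$. The range of $L_s'$ is contained in that of $L_s$, so its leverage is no larger.

With $b=as/(s-1)$, block multiplication gives

$$L_s-(s-1)N_bN_b^\top=\mathrm{diag}\Bigl(I_K,\,-\frac{a^2s}{s-1}I_{K-1}\Bigr)=:\Delta_s .$$

So $L_s+D$ is also the covariance matrix of a model with loadings $\sqrt{s-1}\,N_b$ and residual covariance $D+\Delta_s$. As $s\to\infty$, we have $\Delta_s\to\Delta$ and $\sqrt{s-1}\,(N_b-N_a)\to0$.

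Compare this model with $L_s'+D+\Delta$, conditionally on the same factor scores. The difference of the means tends to zero, and both covariance matrices tend to $D+\Delta\succ0$. The conditional total variation distance thus tends to zero. Dominated convergence completes the proof. ∎

### A.6 Proof of Theorem 4

The formula in (4) follows from $\mathbb E\sigma_j^{-4}=\theta^2/\{\sigma^4(\theta-1)(\theta-2)\}$ for $\theta>2$. This moment is infinite for $\theta\le2$.

**Part (a).** Choose $\varepsilon$ so that $\mu>(1+\varepsilon)\mu_*$ and $h\le\bar K/(2\bar K-1)-2\varepsilon$. Put $\delta=1/\log p$ and $s=\lceil\log^5p\rceil$. Reserve a pilot sample of size $n'=\lceil\sqrt n\,\rceil$, and compute (5) from it, with $n'$ in place of $n$ and with $\beta=1/n$.

Consider all triples $(I,J,H)$ such that $I,J$ are disjoint sets of size at most $\bar K$, $H\supset I\cup J$, and $|H|\le s+2\bar K$. For each triple, define weights

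$$\hat\omega_j=1/\max\{\hat\sigma_j^2(I,J),\delta\}\quad(j\notin H),\qquad\hat\omega_j^2=\frac1{p-|H|}\sum_{i\notin H}\hat\omega_i^2\quad(j\in H).$$

Multiply the remaining observations by $\Omega=\mathrm{diag}(\hat\omega_j)$. Given $D$ and the pilot sample, they follow (1) with the rank-$K$ matrix $\Omega L\Omega$ and the residual covariance $\Omega^2D$. Run Algorithm 2 on them with $\beta=1/(nN')$, where $N'$ is the number of triples. Here $\ell=O(\log^6p)$. Output the largest result over all triples.

By Theorem 2(a), this overestimates $K$ with probability at most $1/n$. For $K\ge1$, we check that one triple meets the conditions of Theorem 2(b). All the estimates below are uniform over $\mathcal L(\mu,h)$.

Let $x_j$ be the rows of $\Xi$, and let $H_0$ index the $s$ rows of largest norm. The set $H_0$ is deterministic, and $|x_j|^2\le K/s$ outside it. Take $I,J$ from Lemma 2, and let $H=H_0\cup I\cup J$. Put $\omega_j=1/\max(\sigma_j^2,\delta)$ and $a=\mathbb E\omega_j^2$. By monotone convergence, $\sqrt{\gamma/a}\to\mu_*$, and $a$ is bounded away from zero. By independence,

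$$\mathbb E\Bigl\|\sum_{j\notin H_0}(\omega_j^2-a)x_jx_j^\top\Bigr\|_F^2\le\frac{K^2}{\delta^4s}\to0,\qquad\frac1p\sum_j(\omega_j^2-a)=o_P(1).$$

The coordinates in $H\setminus H_0$ contribute $O(\delta^{-2}/s)$ to the first sum. Those in $H$ contribute $o(1)$ to the second. By Lemma 2, $\hat\omega_j=(1+o_P(1))\omega_j$ uniformly outside $H$. Hence $\hat\omega_j^2=(1+o_P(1))a$ on $H$, and

$$\Xi^\top\Omega^2\Xi=a\,(I_K+o_P(1)).$$

So the smallest spike of $\Omega L\Omega$ is at least $(1-o_P(1))a\mu$. Its leverage at coordinate $j$ is $\hat\omega_j^2\,x_j^\top(\Xi^\top\Omega^2\Xi)^{-1}x_j$. This is at most $h+o_P(1)$ on $H$, and is uniformly $o_P(1)$ elsewhere. The leverage condition follows, because $K/(2K-1)$ decreases in $K$.

The new residual variances are at most $(1+o_P(1))\omega_j$ outside $H$. On $H$ they are at most $\delta^{-2}\|D\|=O_P(\log^3p)$. Therefore

$$\tau(\Omega^2D)\le(1+o_P(1))\sqrt{\gamma a}=a\,(\mu_*+o_P(1)),\qquad\|\Omega^2D\|\,\eta=o_P(1).$$

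Since $\mu>(1+\varepsilon)\mu_*$, condition (7) holds with probability tending to one. This proves (a).

**Part (b).** Suppose first that $\mu<\mu_*$. Use the construction in Theorem 3(a), but with $\xi(j)=\pm|\mathcal J|^{-1/2}$, which does not depend on $D$. Given $D$, we are in the setting of Lemma 4 with $a_j=\mu/(|\mathcal J|\sigma_j^2)$. By the law of large numbers, $n\sum_ja_j^2\to\mu^2/\mu_*^2<1$ in probability. Averaging the conclusion of the lemma over $D$ gives the claim.

Suppose next that $h\ge\bar K/(2\bar K-1)$. Take $L_s$, $L_s'$ and $\Delta$ from Theorem 3(b) with $K=\bar K$. Both $L_s$ and $L_s'$ belong to $\mathcal L(\mu,h)$. Let $\pi$ be the density of $D$ under (2), and let $\mathrm{TV}_s(D)$ be the distance in Theorem 3(b). For any estimator, the error probabilities at $L_s$ and $L_s'$ sum to at least

$$\int\min\{\pi(D),\pi(D+\Delta)\}\,\{1-\mathrm{TV}_s(D)\}\,dD .$$

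For each $n$, letting $s\to\infty$ gives $2\mathcal R_n(\mu,h)\ge\int\min\{\pi(D),\pi(D+\Delta)\}\,dD$. This integral is positive. It does not depend on $n$ or $p$, because $\Delta$ shifts only $2\bar K-1$ coordinates, by fixed amounts. ∎
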